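# Cross-Gradient Aggregation Needs a Hub: Convergence, Cycles and Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cross-Gradient Aggregation (CGA), each agent projects its gradient so that it conflicts with none of its neighbors' gradients. We ask on which communication graphs this rule converges, and we answer completely for smooth, strongly convex losses with exact gradients. Call an agent a *hub* if it is adjacent to all the others. With diminishing step sizes, CGA always approaches the Pareto set if and only if the graph has a hub. It always converges if and only if every edge contains a hub. On every graph without a hub, including the ring of four agents, CGA is universal: suitable strongly convex losses make it simulate any prescribed dissipative flow while staying away from the Pareto set forever. The results hold for the decentralized iteration itself, with gossip and momentum.

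## 1 Introduction

In decentralized gradient descent with diminishing steps, the communication graph affects the speed of convergence but not the limit. Cross-Gradient Aggregation (Esfandiari et al., 2021) gives the graph a second role. Following Lopez-Paz and Ranzato (2017), each agent solves a quadratic program (QP) that prevents its update from harming its neighbors. It may still harm everyone else. We ask when these local protections lead the network to settle on a model.

**Table 1.** Behavior of CGA on smooth, strongly convex losses.

| Graph | Always approaches the Pareto set | Always converges | Examples |
|---|---|---|---|
| Every edge contains a hub | Yes | Yes | Complete graphs, stars |
| A hub, and an edge without one | Yes | No | Wheels with $N\ge5$ |
| No hub | No | No (universal dynamics) | Rings with $N\ge4$, bipartite graphs other than stars |

**Cross-gradient methods:** The bound of Esfandiari et al. (2021) contains a term proportional to the squared projection error. Their rate after $K$ iterations assumes that this error is $O(K^{-1/2})$. With non-IID data the error need not vanish, so the bound leaves convergence undecided. Aketi et al. (2022) replace the QP by a weighted average.

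**Non-conflicting aggregation:** On a complete graph at consensus, the mean CGA direction is the UPGrad direction of Quinton and Rey (2024). They prove convergence to the Pareto front for convex losses, under hypotheses that include bounded QP weights. Hu et al. (2026) prove Pareto stationarity for non-conflicting directions, and more generally for directions aligned with a fixed surrogate loss. Boudou et al. (2026) show that only positively affine aggregation preserves monotonicity, and exhibit steps that move away from an equilibrium. This does not decide our question: CGA is non-affine in all three rows of Table 1.

**Complex learning dynamics:** Universality is known for competing species (Smale, 1976) and for replicator dynamics (Andrade et al., 2021). Letcher (2021) proves non-convergence in differentiable games. In our setting, the agents cooperate on one model, each descends a strongly convex loss, and the network is fixed in advance.

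**Contributions:** (i) We determine exactly which graphs guarantee approach to the Pareto set and which guarantee convergence. (ii) The positive results assume no bound on the projection error or the QP weights. (iii) We prove universality on every hub-free graph, for an open set of initial models and all sufficiently small step sizes.

## 2 Cross-Gradient Aggregation

### 2.1 Problem Formulation

Let $G$ be a connected graph on $N\ge2$ agents, and write $l\sim j$ for distinct adjacent agents. Agent $l$ has a loss $f_l:\mathbb R^d\to\mathbb R$, and $\nabla f=(\nabla f_1,\dots,\nabla f_N)$.

**Definition 1.** A *hub* is a vertex adjacent to every other vertex.

The graphs in which every edge contains a hub are the complete split graphs. They consist of mutually connected servers, together with clients that talk to all servers and to no one else.

**Definition 2.** The *Pareto set* $\mathcal P$ consists of the minimizers of the convex combinations of $f_1,\dots,f_N$.

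For strongly convex losses, a model outside $\mathcal P$ can be strictly improved for all agents at once.

### 2.2 The CGA Algorithm

For a tuple $g=(g_1,\dots,g_N)$, let $z_j(g)$ be the projection of $g_j$ onto the cone $\{z:\langle z,g_l\rangle\ge0\text{ for all }l\sim j\}$. Put $V(g)=\sum_jz_j(g)$. The optimality conditions give

$$z_j=g_j+\sum_{l\sim j}u_{jl}g_l,\qquad u_{jl}\ge0,\qquad u_{jl}\langle z_j,g_l\rangle=0. \tag{1}$$

Hence $\langle z_j,g_j\rangle=\|z_j\|^2$, and both $\|z_j\|$ and $\|z_j-g_j\|$ are at most $\|g_j\|$.

Fix a momentum coefficient $\beta\in[0,1)$ and a mixing matrix $\Pi=(\pi_{jl})$. Starting from $x_0^j=x_0$ and $v_0^j=0$, CGA iterates

$$\tilde g_k^j=z_j(\nabla f(x_k^j)),\qquad v_{k+1}^j=\beta v_k^j-\alpha_k\tilde g_k^j,\qquad x_{k+1}^j=\sum_l\pi_{jl}x_k^l+v_{k+1}^j .$$

We write $a_k=\alpha_k/(N(1-\beta))$ for the effective step and $s_k=\sum_{i<k}a_i$ for the elapsed time.

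## 3 Convergence Analysis for CGA

Assumptions 1 and 2 hold throughout, including for all the losses we construct.

**Assumption 1.** Each $f_l$ is strongly convex and has a Lipschitz gradient. We call such functions *admissible*.

**Assumption 2.** $\Pi$ is symmetric, doubly stochastic, and supported on the edges and the diagonal. Apart from the simple eigenvalue $1$, its eigenvalues have modulus less than $1$.

**Assumption 3.** The steps satisfy $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

### 3.1 Theoretical Results

We state two lemmas and then the three theorems. The proofs are in the Appendix.

Say that $N$ vectors form a *positive frame* of an $(N-1)$-dimensional space if they span it and satisfy a linear relation with positive coefficients. This is an open condition. The relation is unique up to scale, and any $N-1$ of the vectors are independent.

**Definition 3.** A tuple $p\in(\mathbb R^{N-1})^N$ is *balanced* if:

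- $(p_l)$ and $(z_l(p))$ are positive frames, and $V(p)=0$;
- at least one QP constraint is tight, and every tight constraint has a positive multiplier.

**Lemma 1.** *Every graph with an edge and no hub, connected or not, has a balanced tuple.*

Regard $U=\mathbb R^{N-1}$ as a subspace of $\mathbb R^d$. On a hub-free graph, the constraint vectors of each agent are independent at a balanced $p$. The tight sets are therefore constant near $p$, and each $z_j$ is smooth there. Put $M_l=\partial V/\partial g_l(p)$.

Given smooth admissible functions $\phi_l$, define

$$f_l(x)=\phi_l(x)+\varepsilon^{-1}\langle p_l,x\rangle,\qquad X=-\sum_lM_l\nabla\phi_l. \tag{2}$$

Since $V$ is positively homogeneous and $V(p)=0$, on bounded sets we have

$$-V(\nabla f)=-\varepsilon^{-1}V(p+\varepsilon\nabla\phi)=X+O(\varepsilon). \tag{3}$$

The next lemma shows that convexity barely restricts $X$. A matrix–vector pair $(A,b)$ is *controllable* if $b,Ab,A^2b,\dots$ span the space.

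**Lemma 2.** *Let $p$ be balanced for a hub-free graph. Let $(A_0,b_0)$ be controllable on $\mathbb R^m$, where $m\ge\max(2,N-2)$. There are linear coordinates $(\omega,t)\in\mathbb R^m\times\mathbb R$ on $\mathbb R^{m+1}$ with the following property. For every smooth $F:\mathbb R^m\to\mathbb R$ and every ball $\Omega\subset\mathbb R^m$, some smooth admissible $\phi_l$ give*

$$X(\omega,0)=(A_0\omega+b_0F(\omega),\,0)\qquad(\omega\in\Omega).$$

*Moreover, for $\omega\in\Omega$, the last coordinate of $X(\omega,t)$ has the sign of $-t$.*

**Theorem 1.** *Let Assumption 3 hold.*

*(a) If $G$ has a hub, the agents reach consensus and $\operatorname{dist}(x_k^j,\mathcal P)\to0$.*

*(b) If every edge contains a hub, all $x_k^j$ converge to one point of $\mathcal P$.*

Part (a) follows the surrogate-loss pattern of Hu et al. (2026), with the hub's loss as the surrogate. That loss does not control motion within its own level sets.

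**Theorem 2.** *Suppose that $G$ has a hub and an edge containing no hub. There are smooth admissible losses, a nonempty open set $O$ and $\alpha^*>0$ such that, if $x_0\in O$, Assumption 3 holds and $\sum\alpha_k^2\le\alpha^*$, then no agent's model converges.*

**Theorem 3.** *Suppose that $G$ has no hub. Let $Y$ be a smooth, compactly supported vector field on $\mathbb R^q$ with flow $\Psi$. Suppose that $Y$ points strictly into a closed ball $B\subset(0,\infty)^q$ along its boundary. Let $T,\theta>0$ and $d=2(q+N)+1$.*

*There are smooth admissible losses on $\mathbb R^d$, constants $\mu,\alpha^*,c>0$, an open set $O$, and a readout $R(x)=(|L_1x|,\dots,|L_qx|)$ with linear maps $L_i:\mathbb R^d\to\mathbb C$, such that $R(O)\supseteq B$ and the following hold. For every $x_0\in O$, all steps $\alpha_k\in(0,\alpha^*]$ with divergent sum, and every agent $j$:*

*(a) The sequence $x_k^j$ is bounded, does not converge, and has $\operatorname{dist}(x_k^j,\mathcal P)\ge c$ for all $k$.*

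*(b) Whenever $0\le\mu(s_{k'}-s_k)\le T$,*

$$\big\|R(x_{k'}^j)-\Psi^{\mu(s_{k'}-s_k)}(R(x_k^j))\big\|\le\theta .$$

*Both conclusions persist if every gradient is perturbed by an arbitrary error of norm at most $\alpha^*$.*

For example, after a translation and a cutoff, $Y$ can be the Lorenz field. Four agents on a ring then reproduce the Lorenz flow, to the prescribed accuracy, on every time window of the prescribed length.

The three theorems give the classification.

**Corollary 1.** *Consider all dimensions, admissible losses, initial models and steps satisfying Assumption 3. CGA always approaches $\mathcal P$ if and only if $G$ has a hub. It always converges if and only if every edge contains a hub.*

## 4 Examples

### 4.1 An explicit oscillator

Take three agents whose only edge is $1\sim2$. For $\delta>0$, let

$$p_1=(-1,1),\qquad p_2=(\delta,0),\qquad p_3=-(\delta/2,\,1+\delta/2).$$

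Then $z_1=(0,1)$, $z_2=(\delta/2,\delta/2)$ and $z_3=p_3$, so $p$ is balanced. Differentiating the projections gives $M_3=I$ and, as $\delta\to0$,

$$M_1=O(1),\qquad \delta M_2\to\begin{pmatrix}0&-1\\0&1\end{pmatrix}.$$

Write $x=(\xi_1,\xi_2)$ and $\sigma=\xi_1+\xi_2$. Let $\chi$ be smooth, compactly supported, and equal to $1$ for $\|x\|\le3$. For a small fixed $\lambda>0$, the function

$$\phi=\tfrac12(2\xi_1+\xi_2)^2+\tfrac12\xi_1^2+\lambda\chi\,\xi_1\big(\sigma-\sigma^3/3-\xi_1^2\sigma\big)$$

is admissible. Take $\phi_1=\frac\delta2\|x\|^2$, $\phi_2=\delta\phi$ and $\phi_3=\frac12(\xi_1^2+\delta\xi_2^2)$.

As $\delta\to0$, the field $X$ tends locally in $C^1$ to $(-\xi_1+\partial_2\phi,\,-\partial_2\phi)$. Where $\chi=1$, this limit satisfies $\dot\sigma=-\xi_1$ and

$$\ddot\sigma=-\sigma+\lambda(1-\sigma^2-\dot\sigma^2)\dot\sigma .$$

The energy $E=\sigma^2+\dot\sigma^2$ obeys $\dot E=2\lambda(1-E)\dot\sigma^2$. Thus $E=1$ is a hyperbolic attracting cycle, and it persists for small $\delta>0$.

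### 4.2 Comparison of topologies

Better connectivity need not help. CGA always converges on a star, but if $N\ge4$, joining two leaves allows cycles. Deleting one edge from a complete graph with $N\ge3$ preserves convergence. Deleting a perfect matching, for even $N\ge4$, makes the dynamics universal, although uniform mixing on that graph has spectral gap tending to $1$.

## 5 Conclusions

CGA was designed to work without a parameter server, yet the networks on which it always converges are exactly the server–client networks. Our negative results are worst-case statements with constructed, non-quadratic losses, and they do not say how often cycling occurs in practice. We leave open the classification for quadratic losses and for compressed CGA.

## A Appendix

### A.1 Proof of Lemma 1

We first find $p$ such that $(p_l)$ and $(z_l(p))$ are positive frames and $\langle p_j,p_l\rangle<0$ on some edge.

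Work in $Z=\{z\in\mathbb R^N:\sum_lz(l)=0\}$, with squared norm given by a positive definite form $Q$. Let $p_l\in Z$ represent the functional $z\mapsto z(l)$. These vectors span $Z$ and sum to zero.

Minimizing the QP along rays shows that $z_j(p)$ is a positive multiple of

$$\zeta_j=\arg\min\{Q(z):z\in Z,\ z(j)=1,\ z(l)\ge0\text{ for }l\sim j\}.$$

This problem is feasible because $j$ has a non-neighbor. Put $D_l=\frac12\partial_lQ(z)$. A feasible $z$ is optimal if there is a number $\nu$ with $D_l=\nu$ for all $l\ne j$, except that $D_l\ge\nu$ suffices when $l\sim j$ and $z(l)=0$.

Let $S_j$ be the neighborhood of $j$ in the complement graph $\bar G$, and let $n_j=|S_j|\ge1$. Write $\mathbf m_S$ for the uniform probability vector on $S$, and set $\zeta_j^0=e_j-\mathbf m_{S_j}$. The vectors $n_j\zeta_j^0$ are the columns of the Laplacian of $\bar G$.

**Case 1: $\bar G$ is connected.** Take $Q(z)=\sum_lz(l)^2$. Then $\zeta_j=\zeta_j^0$, with $\nu=-1/n_j$. The Laplacian columns span $Z$ and sum to zero. Also, $\langle p_j,p_l\rangle=-1/N$ for all $j\ne l$.

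**Case 2: $\bar G$ has $r\ge2$ components.** Each component $J$ has at least two vertices. Choose a root $o_J\in J$, put $\sigma_J(z)=\sum_{l\in J}z(l)$, and take

$$Q(z)=\sum_lz(l)^2+\sum_J\big(\Lambda\sigma_J(z)^2+4\sigma_J(z)z(o_J)\big).$$

This form is positive definite for $\Lambda>4$. For $l\in J$,

$$D_l=z(l)+\Lambda\sigma_J+2z(o_J)+2\sigma_J\mathbf 1_{l=o_J}.$$

Suppose that $j$ is a non-root of a component $I$. Then $\zeta_j=\zeta_j^0$, with $\nu=-1/n_j+2\zeta_j^0(o_I)<0$. Indeed, $D_l=\nu$ on $S_j$, $D_l=\nu+1/n_j$ on the neighbors in $I$, and $D_l=0$ outside $I$.

For the root $o=o_I$, we claim that

$$\zeta_o=\zeta_o^0+\sum_{J\ne I}\tau_J\big(\mathbf m_{J\setminus\{o_J\}}-\mathbf m_{S_o}\big),\qquad \tau_J=\frac{\nu}{\Lambda+1/(|J|-1)}.$$

Here $\nu>0$ solves the linear equation $\nu=2-(1+\tau)/n_o-\Lambda\tau$, with $\tau=\sum_{J\ne I}\tau_J$. At this vector, $D_l=\nu$ on $S_o$ and on each $J\setminus\{o_J\}$ with $J\ne I$. On the neighbors in $I$, $D_l=2-\Lambda\tau\ge\nu$. At the other roots, $D_{o_J}=(\Lambda+2)\tau_J\ge\nu$. This proves the claim.

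As $\Lambda\to\infty$, we have $\zeta_o\to\zeta_o^0$ and $\Lambda\tau_J\to\kappa_I:=(2-1/n_o)/r$. Hence

$$\Lambda\,(\sigma_J(\zeta_{o_I}))_J\to\kappa_I(\mathbf 1-re_I).$$

These $r$ limits form a positive frame of the zero-sum subspace of $\mathbb R^r$.

The non-root vectors form a basis of $Z_0=\bigcap_J\ker\sigma_J$. So for large $\Lambda$ the $\zeta_j$ span $Z$, and there are coefficients $\lambda_I\to1/\kappa_I$ with $\sum_I\lambda_I\zeta_{o_I}\in Z_0$. This sum tends to $\sum_I\zeta_{o_I}^0/\kappa_I$. All coordinates of the limit in the non-root basis are negative, because $\sum_{j\in I}n_j\zeta_j^0=0$. For large $\Lambda$, the $\zeta_j$ therefore satisfy a positive relation.

Finally, $\langle\sum_{j\in I}p_j,\sum_{l\notin I}p_l\rangle=-\|\sum_{j\in I}p_j\|^2<0$. Every pair with $j\in I$ and $l\notin I$ is an edge, so some edge has a negative inner product.

**Making the tuple balanced.** Each agent's constraint vectors are independent, so $z_j$ is continuous at $p$ and the properties obtained are open. The negative inner product forces a tight constraint.

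If $S$ is the tight set of agent $j$, its multipliers are the entries of $-\Gamma_S^{-1}(\langle p_l,p_j\rangle)_{l\in S}$, where $\Gamma_S$ is the Gram matrix of $(p_l)_{l\in S}$. Over all $j$ and all sets $S$ of its neighbors, these are finitely many nonzero rational functions of $p$. Perturb $p$ so that none vanishes.

Multiplying $p_j$ by a positive number multiplies $z_j$ by that number and changes no cone. Rescaling by the coefficients of the positive relation among the $z_j$ gives $V(p)=0$. ∎

### A.2 Proof of Lemma 2

We use two standard facts (Sontag, 1998).

- *Hautus test.* A pair $(A,b)$ is controllable if and only if no complex left eigenvector of $A$ annihilates $b$.
- *Controller form.* If $(A,b)$ and $(A_0,b_0)$ are controllable in the same dimension, there are an isomorphism $W$ and a linear functional $\ell$ with $W(A+b\ell)W^{-1}=A_0$ and $Wb=b_0$.

Write $z_l=z_l(p)$. By (1), $V(g)=\sum_lw_l(g)g_l$ near $p$, where $w_l(g)=1+\sum_{j\sim l}u_{jl}$ depends smoothly on the Gram matrix of $g$. Variations orthogonal to $U$ do not change this matrix to first order. With $w_l=w_l(p)$, we get

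$$\sum_lw_lp_l=0,\qquad M_lU\subseteq U,\qquad M_l=w_lI\ \text{ on }U^\perp. \tag{4}$$

Rescaling $p_l$ shows that $M_lp_l=z_l$. Thus the ranges of the $M_l$ together span $\mathbb R^{m+1}$.

**Step 1: a control direction.** We claim that some unit $\eta\in U$ satisfies $\langle\eta,M_1\eta\rangle>0$ and has images $M_l\eta$ that are not all collinear.

The inequality holds near $p_1$, since $\langle p_1,z_1\rangle=\|z_1\|^2>0$. If the claim fails, collinearity holds on an open subset of $U$. It is a polynomial condition, so it then holds on all of $U$.

If every $M_l|_U$ had rank at most one, evaluation at a generic vector would put all their ranges in one line. This is impossible, because the $z_l$ span $U$ and $\dim U\ge2$. So one of these maps, say $M$, has rank at least two.

Off $\ker M$, write $M_l\eta=\lambda_l(\eta)M\eta$. Comparing $\eta$, $\eta'$ and $\eta+\eta'$ when $M\eta$ and $M\eta'$ are independent shows that $\lambda_l$ is constant. (Boudou et al. (2026) use the same linear-algebra step.) Thus $M_l=\lambda_lM$ on $U$.

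The vectors $z_l=\lambda_lMp_l$ span $U$ and sum to zero. Hence $M$ is invertible and $\sum_l\lambda_lp_l=0$. It follows that

$$\sum_lM_lSp_l=0\qquad\text{for every symmetric }S:U\to U. \tag{5}$$

Let $P_j$ be the orthogonal projection in $U$ onto the complement of agent $j$'s tight constraint vectors. Differentiate (1) and the tight constraints along $\dot p_l=Sp_l$. This gives

$$P_j\dot z_j=P_jSz_j,\qquad (I-P_j)\dot z_j=-(I-P_j)Sz_j.$$

So $\dot z_j=2P_jSz_j-Sz_j$. Since $\sum_jz_j=0$, equation (5) with $S=\eta\eta^\top$ yields

$$K(\eta):=\sum_j\langle\eta,z_j\rangle P_j\eta=0\qquad(\eta\in U).$$

The cubic $\langle\eta,K(\eta)\rangle$ vanishes identically, and its gradient is $2K(\eta)+\sum_j\|P_j\eta\|^2z_j$. Therefore $\sum_j\|P_j\eta\|^2z_j=0$.

By uniqueness of the relation among the $z_j$, the norm $\|P_j\eta\|$ does not depend on $j$. So all $P_j$ are equal. This common projection fixes every $z_j$, and is therefore the identity. That contradicts the existence of a tight constraint and proves the claim.

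Put $E=\eta^\perp\subset\mathbb R^{m+1}$. By the claim, we can choose $\kappa_l>0$ and $\gamma_l\in\mathbb R$ such that

$$\hat b=\sum_l\kappa_lM_l\eta\ \text{ has }\ \langle\eta,\hat b\rangle=1,\qquad b=\sum_l\gamma_lM_l\eta\in E\setminus\{0\}.$$

Let $\Xi=I-\hat b\eta^\top$, a projection onto $E$.

**Step 2: controllability.** For a tuple $H=(H_l)$ of symmetric matrices, put $A=-\Xi\sum_lM_lH_l|_E$. We show that $(A,b)$ is controllable for some positive definite tuple.

Allow complex symmetric $H_l$. Fix $\lambda\in\mathbb C$ and a nonzero $\xi\in E\otimes\mathbb C$ with $\xi^\top b=0$. Since the ranges of the $M_l$ span the space, some vector $M_l^\top\Xi^\top\xi$ is nonzero. Symmetric matrices map any nonzero vector to every vector. Therefore $\xi^\top A=\lambda\xi^\top$ imposes $m$ independent affine conditions on $H$.

Up to scaling $\xi$, the pairs $(\xi,\lambda)$ form a variety of dimension $(m-2)+1=m-1$. So the tuples failing the Hautus test lie in a proper algebraic subset. Such a subset cannot contain all real positive definite tuples.

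Fix a positive definite tuple outside it, and take $W,\ell$ from the controller form. For $x=y+t\eta$ with $y\in E$, use the coordinates $(\omega,t)=(Wy,t)$.

**Step 3: the losses.** Choose smooth, compactly supported functions $\psi_l$ on $E$ such that, when $Wy\in\Omega$,

$$\psi_l(y)=-\kappa_l\Big\langle\eta,\sum_iM_iH_iy\Big\rangle-\gamma_l\big(\ell(y)+F(Wy)\big).$$

Define

$$\phi_l(x)=\tfrac12x^\top H_lx+\psi_l(y)\,\tau\sin(t/\tau)+\tfrac12C\kappa_lt^2.$$

The Hessian of the middle term has $yy$-block $O(\tau)$, mixed block $O(1)$ and $tt$-entry $O(1/\tau)$, uniformly in $x$. Taking $\tau$ small and then $C$ large makes every $\phi_l$ admissible.

At $t=0$, we have $\nabla\phi_l=H_ly+\psi_l(y)\eta$. For $Wy\in\Omega$, this gives

$$X=Ay+b\big(\ell(y)+F(Wy)\big),$$

which is the asserted field.

Finally, $X=X_0-Ct\hat b$, where $X_0$ is Lipschitz and independent of $C$. For $Wy\in\Omega$, we therefore have $\langle\eta,X\rangle=-Ct+O(|t|)$, with an implied constant independent of $C$. This has the sign of $-t$ when $C$ is large. ∎

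### A.3 Consensus and Tracking

As in Yu et al. (2019) and Esfandiari et al. (2021), put $y_k=\bar x_k+\frac\beta{1-\beta}\bar v_k$, where bars denote averages over agents. Let

$$r_k=\max_j\|x_k^j-y_k\|,\qquad G_k=\max_j\|\tilde g_k^j\|.$$

Choose $\vartheta<1$ larger than $\beta$ and than the moduli of the nontrivial eigenvalues of $\Pi$. Set $\hat\alpha_k=\sum_{i\le k}\vartheta^{k-i}\alpha_i$.

**Lemma 3.** *With constants depending only on $\beta$ and $\Pi$,*

$$y_{k+1}=y_k-a_k\sum_j\tilde g_k^j,\qquad r_k\le C\hat\alpha_k\max_{i<k}G_i.$$

*Also, $\sup\hat\alpha_k\le C\sup\alpha_k$ and $\sum\hat\alpha_k^2\le C\sum\alpha_k^2$.*

*Proof.* Averaging the updates gives the identity. We have $v_k^j=-\sum_{i<k}\beta^{k-1-i}\alpha_i\tilde g_i^j$, and the stacked disagreements $x_k^j-\bar x_k$ equal $\sum_{i\le k}\Pi^{k-i}(I-\mathbf 1\mathbf 1^\top/N)v_i$. The convolution of the two geometric rates is $O(\vartheta^{k-i})$. The last two bounds are Young's inequality. ∎

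Call a compact set $D$ *trapping* if it is locally defined by finitely many smooth inequalities and $X$ points strictly inward across each tight one. A hyperbolic attracting cycle has arbitrarily small trapping neighborhoods. In Lemma 2, if $D_0\subset\operatorname{int}\Omega$ is trapping within $\{t=0\}$, then $D_0\times[-t_0,t_0]$ is trapping for small $t_0$.

The next lemma is the usual ODE-method argument (Benaïm, 1999).

**Lemma 4.** *Let $X$ be smooth and Lipschitz with flow $\Phi$, and let $D$ be trapping. Given $T,\theta>0$, there is $\delta>0$ such that every finite or infinite sequence*

$$y_{k+1}=y_k+a_k(X(y_k)+e_k),\qquad y_0\in D,\quad 0<a_k\le\delta,\quad\|e_k\|\le\delta,$$

*stays within $\theta$ of $D$ and satisfies $\|y_{k'}-\Phi^{s_{k'}-s_k}(y_k)\|\le\theta$ for $0\le s_{k'}-s_k\le T$. If $X\ne0$ on $D$ and $\sum a_k=\infty$, every tail has diameter at least some $c(X,D)>0$.*

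*Proof.* Gronwall's inequality gives tracking error $O(\delta)$ over time $T+1$, from any point within distance $1$ of $D$. The set $\Phi^{[T,T+1]}(D)$ is a compact subset of $\operatorname{int}D$. For small $\delta$, a sequence started in $D$ is therefore back in $D$ at the first index with elapsed time at least $T$. Repeating the argument gives the first two claims.

If $X\ne0$ on $D$, there is a small $s>0$ such that the flow displaces every point near $D$ by a fixed positive amount at all times in $[s,2s]$. Tracking gives the last claim. ∎

**Application to CGA.** For the losses (2), put $e_k=-\sum_j\tilde g_k^j-X(y_k)$. By (3) and the smoothness of the $z_j$ near $p$, we have $e_k=O(\varepsilon)+O(r_k)$ while the iterates remain in a fixed bounded set. On that set $G_k$ is bounded, so Lemma 3 gives $r_k\le C_\varepsilon\sup_i\alpha_i$.

Choose $\varepsilon$ small and then the steps small. Induction on $k$ shows that Lemma 4 applies to the whole sequence, with $\sup_k r_k$ as small as we wish. Small gradient errors add only a proportional term to $e_k$.

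### A.4 Proof of Theorem 1

**Part (a).** Let $h$ be a hub, and set

$$E_k=1+\max_{i\le k}\big(f_h(y_i)-\min f_h\big).$$

Assumption 1 gives $\|\nabla f_l(y_k)\|\le C\sqrt{E_k}$ for all $l$. By Lemma 3,

$$G_k\le C\sqrt{E_k}+C\hat\alpha_k\max_{i<k}G_i.$$

Since $\hat\alpha_k\to0$, induction gives $G_k\le C'\sqrt{E_k}$.

Put $B_k^{lj}=\langle\nabla f_l(x_k^j),\tilde g_k^j\rangle$. This is nonnegative when $l\sim j$, and $B_k^{jj}=\|\tilde g_k^j\|^2$. Smoothness yields

$$f_l(y_{k+1})=f_l(y_k)-a_k\sum_jB_k^{lj}+O(\hat\alpha_k^2E_k). \tag{6}$$

For $l=h$, every term in the sum is nonnegative. Hence $E_{k+1}\le(1+C\hat\alpha_k^2)E_k$. The iterates are therefore bounded, and $r_k=O(\hat\alpha_k)\to0$. Equation (6) now shows, for every hub $h$, that

$$f_h(y_k)\text{ converges},\qquad \sum_ka_k\sum_jB_k^{hj}<\infty. \tag{7}$$

Let $\gamma(x)$ be the norm of the least-norm point $e$ of $\operatorname{conv}\{\nabla f_l(x)\}_l$. We have $\langle e,\nabla f_l(x)\rangle\ge\|e\|^2$ for all $l$, so $e$ lies in agent $h$'s cone. If $e\ne0$, then

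$$\|z_h(\nabla f(x))\|\ge\langle\nabla f_h(x),e\rangle/\|e\|\ge\gamma(x).$$

The function $\gamma$ is Lipschitz. So (7) gives $\sum a_k\gamma(y_k)^2<\infty$, and also $|\gamma(y_{k+1})-\gamma(y_k)|\le Ca_k$.

For any $c>0$, each index with $\gamma(y_k)\ge2c$ starts a stretch of elapsed time at least $c/C$ on which $\gamma\ge c$. By summability, there are only finitely many such indices. Thus $\gamma(y_k)\to0$. Strong convexity gives $\operatorname{dist}(y_k,\mathcal P)\le C\gamma(y_k)$, which proves (a).

**Part (b).** Suppose first that a limit point $x^*$ minimizes a convex combination of the hubs' losses. By (7), this combination converges along $y_k$, necessarily to its minimum. Strong convexity then gives $y_k\to x^*$.

Otherwise the set $I$ of non-hubs is nonempty, by (a). By compactness, there is $\gamma_0>0$ such that the convex hull of the hub gradients at $x_k^j$ has distance at least $\gamma_0$ from zero, for all $j$ and all large $k$.

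An agent $j\in I$ is adjacent only to hubs. So (1) bounds its multipliers:

$$\gamma_0\sum_hu_{jh}\le\|\tilde g_k^j-\nabla f_j(x_k^j)\|\le C.$$

Put $f_I=\sum_{l\in I}f_l$ and $S_k=\sum_{j\in I}\tilde g_k^j$. For some bounded $\lambda_k^h\ge0$,

$$S_k=\nabla f_I(y_k)+\sum_h\lambda_k^h\nabla f_h(y_k)+O(\hat\alpha_k). \tag{8}$$

Taking the inner product with $S_k$ gives

$$\sum_{l,j\in I}B_k^{lj}\ge\|S_k\|^2-C\sum_{h,j}B_k^{hj}-C\hat\alpha_k.$$

Sum (6) over $l\in I$, and discard the nonnegative terms $B_k^{lh}$. We obtain

$$f_I(y_{k+1})\le f_I(y_k)-a_k\|S_k\|^2+Ca_k\sum_{h,j}B_k^{hj}+C\hat\alpha_k^2.$$

The last two terms are summable. Hence $f_I(y_k)$ converges and $\sum a_k\|S_k\|^2<\infty$.

Along a subsequence, $S_k\to0$, $y_k\to x^*$ and $\lambda_k^h\to\lambda^h$. By (8), $x^*$ minimizes $f_I+\sum_h\lambda^hf_h$. This strongly convex function converges along the whole sequence $y_k$. Therefore $y_k\to x^*\in\mathcal P$. ∎

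### A.5 Proof of Theorem 2

Delete the hubs. The remaining graph $G'$ has an edge and no hub, so it has $n\ge3$ vertices.

**A cycle for $G'$.** We need a balanced tuple $p$ for $G'$ and admissible $\phi_l$ on $\mathbb R^{n-1}$ whose field $X$ has a trapping set $D$ free of zeros.

If $n=3$, then $G'$ is an edge plus an isolated vertex, and Section 4.1 supplies these.

If $n\ge4$, apply Lemmas 1 and 2 with $m=n-2$ to the following system on $\mathbb C\times\mathbb R^{m-2}$:

$$\dot\omega_0=\mathrm i\omega_0+F,\qquad \dot\omega_\nu=-\nu\omega_\nu+F\quad(1\le\nu\le m-2).$$

The underlying pair passes the Hautus test. With $F=(1-|\omega_0|^2)\operatorname{Re}\omega_0$,

$$\tfrac{d}{ds}|\omega_0|^2=2(1-|\omega_0|^2)(\operatorname{Re}\omega_0)^2.$$

So the unit circle in the first coordinate is a hyperbolic attracting cycle. Take a small trapping neighborhood of it and thicken it in $t$ to get $D$.

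**Restoring the hubs.** On $(x,\xi)\in\mathbb R^{n-1}\times\mathbb R$, give each $l\in G'$ the loss

$$f_l=\varepsilon^{-1}(\langle p_l,x\rangle-\xi)+\phi_l(x)+\tfrac12\xi^2.$$

Give every hub the loss

$$f_0=\varepsilon^{-1}\xi+\tfrac\varepsilon2(\|x\|^2+\xi^2).$$

On bounded sets, $\varepsilon\nabla f_l\to(p_l,-1)$ and $\varepsilon\nabla f_0=(0,1)+O(\varepsilon^2)$.

The vectors $(p_l,-1)$ form a basis, in which $-(0,1)$ has positive coordinates. For small $\varepsilon$, the vector $-\nabla f_0$ is therefore a positive combination of the $\nabla f_l$. So every hub's projected gradient is exactly zero.

For $j\in G'$, all hubs impose the same constraint, which we count once. The limiting rescaled QP has solution $(z_j(p),0)$, with hub multiplier $1+\sum_lu_{jl}>0$. Its tight constraint vectors are independent and have positive multipliers. Hence the solution is smooth in the data, and the hub constraint stays tight.

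If the rescaled hub gradient were exactly $(0,1)$, the solution would be $(z_j(p+\varepsilon\nabla\phi),0)$. The actual solution differs from this by $O(\varepsilon^2)$. Consequently,

$$-V(\nabla f)=(X(x),0)+O(\varepsilon),\qquad \langle z_j(\nabla f),\nabla f_0\rangle=0\ \text{ for every }j. \tag{9}$$

Start in $O=\operatorname{int}D\times(-\frac12,\frac12)$. As long as $|\xi(y_k)|\le1$, the argument of Section A.3 applies to the $x$-coordinate and keeps it near $D$.

On this bounded region, the second identity in (9), smoothness and Lemma 3 give

$$|f_0(y_{k+1})-f_0(y_k)|\le C_\varepsilon\hat\alpha_k^2.$$

Since $\varepsilon f_0=\xi+O(\varepsilon^2)$, the coordinate $\xi(y_{k+1})$ differs from its initial value by at most $O(\varepsilon^2)+C_\varepsilon\alpha^*$. Choose $\varepsilon$, and then $\alpha^*$, so that this is less than $\frac12$. The bound $|\xi(y_k)|\le1$ then holds for all $k$ by induction.

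By Lemma 4, every tail of $(y_k)$ has diameter at least $c(X,D)$. Since $r_k\to0$, no agent's model converges. ∎

### A.6 Proof of Theorem 3

Take a balanced tuple from Lemma 1, and put $n=q+N$. On $\mathbb C^n$, consider

$$\dot\omega_\nu=\mathrm i\nu\omega_\nu+F(\omega),\qquad1\le\nu\le n,$$

with real $F$. The underlying real pair $(A_0,b_0)$ has simple eigenvalues $\pm\mathrm i\nu$ and passes the Hautus test. Fix the coordinates of Lemma 2, which do not depend on $F$. Write $\omega_\nu=\rho_\nu e^{\mathrm i\varphi_\nu}$, and define $R=(\rho_1,\dots,\rho_q)$.

**Step 1: the extra amplitudes.** The $N$ coordinate planes with $\nu>q$ are independent, and $\dim U=N-1$. So one of them, with index $\nu_0$, meets $U$ only at zero.

Enlarge $B$ slightly to a ball $B'\subset(0,\infty)^q$ into which $Y$ still points. Put

$$B^+=B'\times\prod_{\nu>q}[\rho_\nu^*-1,\rho_\nu^*+1],$$

where $\rho_\nu^*=2$ for $\nu\ne\nu_0$. Choose $\rho_{\nu_0}^*\ge2$ so large that

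$$A_0\omega\notin U\qquad\text{whenever }\rho(\omega)\in B^+. \tag{10}$$

Extend $Y$ by $Y_\nu(\rho)=\rho_\nu^*-\rho_\nu$ for $\nu>q$. The extended field points strictly into $B^+$.

**Step 2: averaging.** On a fixed neighborhood of $\{\rho\in B^+\}$, let

$$F=2\mu\sum_\nu Y_\nu(\rho)\cos\varphi_\nu,$$

and extend $F$ smoothly. On this neighborhood, $\dot\rho_\nu=F\cos\varphi_\nu$ and $\dot\varphi_\nu=\nu+O(\mu)$.

We use the first-order averaging substitution (Sanders et al., 2007):

$$\tilde\rho_\nu=\rho_\nu-\mu\sum_{\nu'}Y_{\nu'}(\rho)\frac{\sin(\varphi_\nu+\varphi_{\nu'})}{\nu+\nu'}-\mu\sum_{\nu'\ne\nu}Y_{\nu'}(\rho)\frac{\sin(\varphi_\nu-\varphi_{\nu'})}{\nu-\nu'}.$$

Differentiating, and using $2\cos a\cos b=\cos(a+b)+\cos(a-b)$, gives

$$\tilde\rho=\rho+O(\mu),\qquad \dot{\tilde\rho}=\mu Y(\tilde\rho)+O(\mu^2). \tag{11}$$

For small $\mu$, the set $D_0=\{\tilde\rho\in B^+\}$ is therefore trapping. By (10), the field avoids $U$ on $D_0$.

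Apply Lemma 2 with a ball containing $D_0$ in its interior. For small $t_0$, the set $D=D_0\times[-t_0,t_0]$ is trapping. By continuity, we can also arrange that (11) and $X\notin U$ hold on a compact neighborhood $D'$ of $D$.

By (11) and Gronwall's inequality, along any orbit starting close enough to $D$, the readout follows $\Psi^{\mu s}$ with error $O(\mu)$ for $0\le s\le T/\mu$. The implied constant does not depend on $\mu$. Fix $\mu$ so small that this error is at most $\theta/2$ and that $O=\operatorname{int}D$ satisfies $R(O)\supseteq B$.

**Step 3: avoiding the Pareto set.** Take the losses (2). We claim that $\mathcal P\cap D'=\emptyset$ for small $\varepsilon$.

Otherwise, along a sequence $\varepsilon\to0$, there are points $x^\varepsilon\to x\in D'$ and probability vectors $c^\varepsilon\to c^0$ with

$$\sum_lc_l^\varepsilon\big(p_l+\varepsilon\nabla\phi_l(x^\varepsilon)\big)=0.$$

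In the limit, $\sum_lc_l^0p_l=0$, so $c^0$ is proportional to $w$.

Now project the displayed equation onto $U^\perp$, divide by $\varepsilon$, and pass to the limit. This gives $\sum_lw_l\nabla\phi_l(x)\in U$. By (4), $X(x)\in U$, which is a contradiction.

**Step 4: the algorithm.** Apply Section A.3 with time horizon $T/\mu$. Choose the tracking accuracy, then $\varepsilon$, then $\alpha^*$, sufficiently small. This also covers gradient errors of norm at most $\alpha^*$.

All local models then remain in a fixed compact subset of $\operatorname{int}D'$, and hence at distance at least some $c>0$ from $\mathcal P$. They track the flow of $X$ closely enough to give (b).

Finally, $X\notin U$ implies $X\ne0$ on $D$. So every tail of $(y_k)$ has diameter at least $c(X,D)$. Taking $\sup_kr_k<c(X,D)/4$ shows that no agent's model converges. ∎
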